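\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bbox}{\hfill $\Box$}
\newcommand{\proof}{\noindent {\it Proof:} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bf\Large Concentration inequalities using unbounded approximate zero bias couplings,
with applications to Hoeffding's statistic under the Ewens distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a mean zero, finite variance random variable $Y$ be coupled to $Y^*$ so that the approximate
zero bias identity $\E[Yf(Y)]=v\E f'(Y^*)+\E[\rho f(Y)]$ holds with $v>0$. We prove that for
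every $x>0$,
\[
P\left(Y>\sqrt{2vx}+\tfrac23c_xx+b_x\right)\le e^{-x},
\]
where $c_x$ and $b_x$ are the averages of $(Y^*-Y)_+$ and of $\rho$ over their upper tails of
probability $e^{-x}$. Neither the coupling nor the remainder has to be bounded, and no exponential
moment or correlation condition is imposed. None of the three coefficients can be lowered with the
other two held fixed. On the large deviation scale, given continuous nondecreasing bounds on the two
tail averages, we determine the worst-case tail exponent exactly. For Hoeffding's statistic under
the Ewens distribution on $n\ge6$ points, we obtain a Bernstein inequality with the true variance
and an absolute constant, for every $\theta>0$ and every real array.
\end{abstract}

\section{Introduction}\label{Intro}

The couplings of Stein's method (\cite{Stein72}) were designed for distributional approximation,
but they also control tails. This was shown for exchangeable pairs by \cite{Cha07}. For size bias
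couplings it was shown by \cite{GG11}, whose bounds were sharpened by \cite{AB15} and extended to
certain unbounded couplings by \cite{CGJ18}. \cite{GI14} treated bounded couplings to the zero bias
distribution of \cite{GR97}. \cite{Wir22} extended their theorem to bounded approximate zero bias
couplings, in which the defining identity carries a remainder. In this work we remove the
assumptions that the latter theorem places on the coupling, on the remainder and on the moment
generating function.

We begin with the setting. An exchangeable pair $(Y',Y'')$ with $\E Y'=0$ and
$\Var(Y')=\sigma^2\in(0,\infty)$ is an \textit{approximate $\lambda,R$-Stein pair} if
\[
\E(Y''|Y')=(1-\lambda)Y'+R
\]
for some $0<\lambda<1$ and $R=R(Y')$. We write $Y$ for $Y'$ and put
\[
\rho=R/\lambda,\qquad v=\sigma^2-\E[Y\rho].
\]
Exchangeability gives $v=\E(Y''-Y')^2/(2\lambda)$.

\begin{lemma}[\cite{Wir17}]\label{Wdagger}
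Let $(Y',Y'')$ be an approximate $\lambda,R$-Stein pair with $v>0$. Let the law of
$(Y^\dagger,Y^\ddagger)$ have density $(y''-y')^2/(2\lambda v)$ with respect to that of
$(Y',Y'')$, and let $U$ be an independent uniform variable on $[0,1]$. Then
$Y^*=UY^\dagger+(1-U)Y^\ddagger$ satisfies
\begin{equation}\label{azb}
\E[Yf(Y)]=v\E f'(Y^*)+\E[\rho f(Y)]
\end{equation}
for all bounded Lipschitz functions $f$.
\end{lemma}

Whether or not it comes from a Stein pair, we call $(Y,Y^*)$ an \textit{approximate zero bias
coupling} with remainder $\rho=\rho(Y)$ if $Y$ and $Y^*$ are defined on one space, $Y$ has mean zero
and finite variance $\sigma^2$, the variables $\rho$ and $Y\rho$ are integrable, and \eqref{azb}
holds with $v=\sigma^2-\E[Y\rho]>0$.

The main theorem of \cite{Wir22} assumes that $Y^*-Y\le c$ almost surely and that $\E e^{sY}$ is
finite on a suitable interval. Its first conclusion is
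\begin{equation}\label{old}
P(Y\ge t)\le\exp\left(-\frac{t(t-2B_1)}{2(\sigma^2+B_2+ct)}\right),
\end{equation}
and it has two companion bounds in the same parameters. Here $B_2=|\E[Y\rho]|$ and
$B_1=\|\rho\|_\infty$. One may take $B_1=\E|\rho|$ if $|\rho|$ is known to be negatively correlated
with $e^{sY}$ on that interval. Without such information, a large value of $\rho$ or of $Y^*-Y$ on an
event of arbitrarily small probability makes these bounds useless.

We replace both suprema by tail averages. For $x>0$ let $\D_x$ be the set of random variables $D$
with $0\le D\le e^x$ and $\E D=1$. For $X$ integrable or nonnegative, let
\[
\A_x(X)=\sup_{D\in\D_x}\E[XD].
\]
This is the mean of $X$ over its upper tail of probability $e^{-x}$, known as the expected shortfall
or conditional value-at-risk (\cite{RU00}). See \cite{Pin14} and \cite{DMR26} for its use in tail
bounds. Taking $D$ proportional to $\mathbf 1(X\ge t)$ shows that
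\begin{equation}\label{quantile}
P(X\ge t)<e^{-x}\quad\text{for all }t>\A_x(X).
\end{equation}
In the other direction, for $t\in\mathbb R$, $k\ge1$ and $s>0$,
\begin{equation}\label{Abounds}
\A_x(X)\le\min\left\{t+e^x\E(X-t)_+,\ \ e^{x/k}\|X_+\|_k,\ \ \frac{x+\log\E e^{sX}}{s}\right\}.
\end{equation}
These three bounds follow from $X\le t+(X-t)_+$, H\"older's inequality and Jensen's inequality,
respectively. Finally, for $v>0$ and $c\ge0$, define
\[
\Psi_{v,c}(s)=v\int_0^sue^{cu}\,du,\qquad
\Psi^*_{v,c}(t)=\sup_{s\ge0}\{st-\Psi_{v,c}(s)\},\qquad
q_{v,c}(x)=\inf_{s>0}\frac{x+\Psi_{v,c}(s)}{s}.
\]

\begin{theorem}\label{main1}
Let $(Y,Y^*)$ be an approximate zero bias coupling with remainder $\rho$.
\begin{enumerate}[label=(\alph*)]
\item For $x>0$ let $b_x=\A_x(\rho)$ and $c_x=\A_x((Y^*-Y)_+)$. Then
\begin{equation}\label{mainbound1}
\A_x(Y)\le q_{v,c_x}(x)+b_x\le\sqrt{2vx}+\frac23c_xx+b_x,
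\end{equation}
both bounds being read as $+\infty$ if $c_x=\infty$. In particular, $Y$ exceeds either bound with
probability at most $e^{-x}$.
\item If $Y^*-Y\le c$ and $\rho\le b$ almost surely, where $b,c\ge0$, then for all $t\ge b$,
\begin{equation}\label{mainbound2}
P(Y\ge t)\le\exp\left(-\Psi^*_{v,c}(t-b)\right)
\le\exp\left(-\frac{(t-b)^2}{2\left(v+\frac23c(t-b)\right)}\right).
\end{equation}
\end{enumerate}
Bounds for the left tail follow on replacing $(Y,Y^*,\rho)$ by $(-Y,-Y^*,-\rho)$.
\end{theorem}

Our second theorem finds the best possible tail exponent when the tail averages are controlled at
all levels. It shows in particular that \eqref{mainbound1} is sharp. Fix $v>0$ and continuous
nondecreasing functions $b,c:[0,\infty)\to[0,\infty)$. Call a sequence of approximate zero bias
couplings $(Y_n,Y_n^*)$, with remainders $\rho_n$ and coefficients $v_n$, \textit{admissible} if
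$v_n\le nv$ and, for every $x>0$,
\[
\limsup_{n\to\infty}\frac{\A_{nx}(\rho_n)}{n}\le b(x)\quad\text{and}\quad
\limsup_{n\to\infty}\A_{nx}((Y_n^*-Y_n)_+)\le c(x).
\]
Let $I$ be the solution on $[0,\infty)$ of
\begin{equation}\label{ode}
vI'(t)\,e^{c(I(t))I'(t)}=\big(t-b(I(t))\big)_+,\qquad I(0)=0.
\end{equation}
Existence and uniqueness are checked in Section \ref{sharp}.

\begin{theorem}\label{main2}
Let $v,b,c$ and $I$ be as above, and let $t>0$.
\begin{enumerate}[label=(\alph*)]
\item Every admissible sequence satisfies
$\limsup_n n^{-1}\log P(Y_n\ge nt)\le-I(t)$.
\item For every $\varepsilon>0$ there is an admissible sequence, generated by approximate Stein
pairs as in Lemma \ref{Wdagger}, with $v_n=nv$ and
$\liminf_n n^{-1}\log P(Y_n\ge nt)\ge-I(t)-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem1}\rm
\begin{enumerate}
\item For constant $b$ and $c$, the solution of \eqref{ode} is $I(t)=\Psi^*_{v,c}((t-b)_+)$. Hence,
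for any $0<t<q_{v,c}(x)+b$, some admissible sequence has $P(Y_n\ge nt)>e^{-nx}$ for large $n$.
Since $q_{nv,c}(nx)=nq_{v,c}(x)$, the first bound in \eqref{mainbound1} is asymptotically attained
for all values of its parameters. Moreover $q_{v,c}(x)=\sqrt{2vx}+\frac23cx+O(x^{3/2})$ as $x\to0$.
So none of the coefficients $\sqrt2$, $2/3$ and $1$ in the second bound can be lowered with the
other two held fixed.

\item For nonconstant functions, Theorem \ref{main2} can give more than \eqref{mainbound1}. If $c=0$
and $b(x)=\beta\sqrt{2x}$, then $I(t)=t^2/(2w^2)$ with $w=\beta/2+\sqrt{v+\beta^2/4}$, whereas
\eqref{mainbound1} corresponds to $w=\beta+\sqrt v$.

\item Each of the three bounds of \cite{Wir22} comes from Markov's inequality and an estimate of
$\log\E e^{sY}$ that is no smaller than $B_1s+\Psi_{\sigma^2+B_2,c}(s)$. With
$B_1=\|\rho\|_\infty$, the first bound in \eqref{mainbound2} is therefore at least as strong as all
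three. This bounded case is essentially implicit in the proofs of \cite{GI14} and \cite{Wir22}. The
contribution here is part (a), which to our knowledge is new even when $\rho=0$. Under the negative
correlation hypothesis, $\E|\rho|$ may be smaller than $b_x$, so that variant of \eqref{old} is not
formally contained in Theorem \ref{main1}.

\item The closest earlier results for unbounded couplings with a remainder are the moment
inequalities of \cite{BRW18} for approximate Stein couplings. There too the remainder enters
additively, through an $L^{2k}$ norm. Their general tail bound loses a factor $e$ in the Gaussian
exponent (their Corollary 3.2). They recover the correct constant in a restricted range, under an
additional conditional variance estimate (their Corollary 3.4). Our bounds are of Chernoff type. They
do not capture the polynomial prefactor that normal approximation gives for moderate deviations, as
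in \cite{CFS13} and \cite{AM22}.
\end{enumerate}
\end{remark}

The proof of Theorem \ref{main1} adapts the differential inequality of \cite{Cha07} and \cite{GI14}.
We write $\log\E e^{sY}$ by the classical Gibbs (Donsker--Varadhan) variational formula, and then
restrict the supremum in that formula to $\D_x$. The maximizer becomes an exponential tilt capped at
$e^x$, and the cap is what turns suprema into tail averages.

Section \ref{app} contains the application to Hoeffding's statistic. Theorem \ref{main2} is proved in
Section \ref{sharp}, and Theorem \ref{main1} in Section \ref{proofs}.

\section{Hoeffding's statistic under the Ewens measure}\label{app}

The Ewens distribution $\mathcal E_\theta$, $\theta>0$, gives a permutation $\pi$ of
$[n]=\{1,\dots,n\}$ the probability $\theta^{\#(\pi)}/(\theta(\theta+1)\cdots(\theta+n-1))$, where
$\#(\pi)$ counts the cycles. We identify $\pi$ with its set of arcs $(i,\pi(i))$, and put
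\[
N=n+\theta-1,\qquad p=\theta/N,\qquad \mu=np\le\max(1,\theta).
\]
We use two standard consequences of the Chinese restaurant construction (see \cite{ABT03}).
\begin{itemize}
\item Deleting a fixed set $H$ from the cycle notation of $\pi$ leaves an $\mathcal E_\theta$
permutation of $[n]\setminus H$.
\item Given $k$ arcs with distinct tails and distinct heads that form $j$ cycles, all of them belong
to $\pi$ with probability $\theta^j/(N(N-1)\cdots(N-k+1))$.
\end{itemize}
In particular, $\mu$ is the expected number of fixed points.

For a real array $\{a_{i,j}\}_{i,j=1}^n$, the centered statistic of \cite{Hoe51} is
\begin{equation}\label{combdef}
Y=Y(\pi)=\sum_{i=1}^na_{i,\pi(i)}-\E\sum_{i=1}^na_{i,\pi(i)}.
\end{equation}

\begin{theorem}\label{appthm}
Let $n\ge6$, $\theta>0$, and let $\pi$ have distribution $\mathcal E_\theta$. Let $\{a_{i,j}\}$ be a
real array with $|a_{i,j}-a_0|\le M$ for all $i,j$ and some constant $a_0$. Let $Y$ be given by
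\eqref{combdef}, with variance $\sigma^2>0$.
\begin{enumerate}[label=(\alph*)]
\item For all $x>0$,
\[
P\left(Y>\sigma\sqrt{2x}+M(15x+4\sqrt{\mu x}+2)\right)\le e^{-x}.
\]
\item For all $t\ge0$,
\begin{equation}\label{appbound}
P(Y\ge t)\le\exp\left(-\Psi^*_{\sigma^2,30M}(t)\right)
\le\exp\left(-\frac{t^2}{2(\sigma^2+20Mt)}\right).
\end{equation}
\end{enumerate}
The same bounds hold for $-Y$.
\end{theorem}

For symmetric arrays, and with $a_0=n^{-1}\E\sum_ia_{i,\pi(i)}$, \cite{Wir22} obtains \eqref{old}
with $c=20M$ and $B_1\le(6n+4.8\theta)M$. This estimate of $B_1$ exceeds the deterministic bound
$|Y|\le nM$. The smaller estimate given there requires the negative correlation hypothesis, which is
checked by simulation. The last expression in \eqref{appbound} is exactly \eqref{old} with $c=20M$
and $B_1=B_2=0$, and it needs neither that hypothesis nor symmetry.

\cite{Sam17} proved Bernstein inequalities under $\mathcal E_\theta$ by transport-entropy methods,
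with a constant multiple of $\E\sum_ia_{i,\pi(i)}^2$ in place of $\sigma^2$. The bounds of
\cite{GI14} involve the true variance, but they cover only the uniform law and certain laws without
fixed points.

Part (a) is a direct application of Theorem \ref{main1}. Part (b) takes an additional argument, which
treats the number of fixed points by a second coupling and so removes the dependence on $\theta$. We
prepare the proof with three lemmas. Subtracting $a_0$ does not change $Y$, so we assume
$|a_{i,j}|\le M$.

For $B\subset[n]$ with one or two elements, let $F_B(\pi)$ be the set of arcs of $\pi$ with an
endpoint in $B$, and define a move $g_B$ as follows.
\begin{itemize}
\item If $B=\{i\}$, then $g_B\pi=\pi^i$ is obtained by removing $i$ from its cycle and making it a
fixed point.
\item If $B=\{i,j\}$, then $g_B\pi=\tau_{i,j}\pi\tau_{i,j}$, where $\tau_{i,j}$ transposes $i$ and
$j$.
\end{itemize}
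In both cases $g_B$ replaces $F_B(\pi)$ by arcs determined by $(B,F_B(\pi))$ and keeps all other
arcs. So the resulting increment of any statistic of the form \eqref{combdef} is a function of
$(B,F_B(\pi))$. For a function $X$ of $\pi$ we write $X^i=X(\pi^i)$, and we put
$\xi_i=\mathbf 1(\pi(i)=i)-p$.

The conjugation move and the use of local surgery to construct $Y^*$ come from \cite{Gol05} and
\cite{Wir17}. We prove the version that we need, which does not assume symmetry.

\begin{lemma}\label{surgery}
For each such $B$ and each possible value $F$ of $F_B(\pi)$, there is a function $\pi^F$ of $\pi$
that has the law of $\pi$ given $F_B(\pi)=F$ and satisfies
\[
|Y(\pi^F)-Y(\pi)|\le10|B|M,\qquad|Y(g_B\pi^F)-Y(\pi)|\le10|B|M.
\]
Moreover, for every function $X$ of $\pi$,
\begin{equation}\label{palm}
\E[\xi_iX]=p\,\E[X^i-X].
\end{equation}
\end{lemma}
\proof
Since $F$ contains the arcs into and out of each point of $B$, the event $\{F_B(\pi)=F\}$ equals
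$\{F\subset\pi\}$. The set $F$ has at most $2|B|$ arcs, and it is a vertex disjoint union of cycles
and at most $|B|$ paths. Let $H$ be its set of heads, and $H_0$ the set of initial vertices of its
paths.

To form $\pi^F$, first delete $H$ from $\pi$. Then insert the rest of each path immediately after its
initial vertex, and adjoin the cycles of $F$. The first step gives an $\mathcal E_\theta$ permutation
of $[n]\setminus H$. The second is a bijection from the permutations of $[n]\setminus H$ onto the
permutations of $[n]$ containing $F$, and it raises the number of cycles by a constant. Hence $\pi^F$
has the required law.

The permutations $\pi$ and $\pi^F$ agree outside $H\cup\pi^{-1}(H)\cup H_0$, a set of size at most
$5|B|$. This set contains every tail of $F$, so $g_B\pi^F$ also agrees with $\pi$ outside it. Each
position of disagreement changes $Y$ by at most $2M$. Finally, $F=\{(i,i)\}$ gives $\pi^F=\pi^i$,
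which proves \eqref{palm}.
\bbox

\bigskip

Project the off-diagonal part of the array orthogonally onto the off-diagonal arrays of the form
$\alpha_i+\beta_j$. This gives
\[
a_{i,j}=\alpha_i+\beta_j+d_i\mathbf 1(i=j)+h_{i,j},
\]
where $h$ has zero diagonal, zero row sums and zero column sums. Let $h^\pm=(h\pm h^T)/2$ and
$\bar d=n^{-1}\sum_id_i$. Then $Y=Y_0+Y_1+Y_2+Y_3$, with the mean zero terms
\[
Y_0=\bar d\sum_i\xi_i,\quad Y_1=\sum_i(d_i-\bar d)\xi_i,\quad
Y_2=\sum_ih^+_{i,\pi(i)},\quad Y_3=\sum_ih^-_{i,\pi(i)}.
\]
Put $\sigma_k^2=\Var(Y_k)$. Let $\pi''=g_B\pi$, where $B$ is a uniform two-element set independent
of $\pi$, and write $X''=X(\pi'')$. The pair $(\pi,\pi'')$ is exchangeable, because
$\mathcal E_\theta$ is invariant under conjugation.

\begin{lemma}\label{pair}
Let $\lambda=4/(n-1)$ and $(\ell_0,\ell_1,\ell_2,\ell_3)=(0,\frac12,\frac{n-1}{n},1)$. Then
\begin{equation}\label{eigen}
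\E[Y_k''-Y_k|\pi]=-\lambda\ell_kY_k,\qquad k=0,1,2,3,
\end{equation}
and the $Y_k$ are uncorrelated. The pair $(Y,Y'')$ is an approximate $\lambda,R$-Stein pair with
$v=\sum_k\ell_k\sigma_k^2\le\sigma^2$ and $\rho=\E[W+W'|Y]$. Here $|W'|\le2M$, and
$W=\sum_ie_i\xi_i$ for constants with $|e_i|\le2M$.
\end{lemma}
\proof
Let $(\mathcal Ga)_{i,j}=\sum_\tau(a_{\tau(i),\tau(j)}-a_{i,j})$, where the sum is over all
transpositions. Since $\binom n2^{-1}=\lambda/(2n)$,
\[
\E[Y''-Y|\pi]=\frac{\lambda}{2n}\sum_i(\mathcal Ga)_{i,\pi(i)}.
\]
With $r_i=\sum_ka_{i,k}$ and $r_j'=\sum_ka_{k,j}$, we have
$(\mathcal Ga)_{i,i}=\mathrm{tr}(a)-na_{i,i}$ and, for $i\ne j$,
\begin{align*}
(\mathcal Ga)_{i,j}&=\sum_{k\ne i,j}(a_{k,j}+a_{i,k}-2a_{i,j})+a_{j,i}-a_{i,j}\\
&=-2na_{i,j}+(a_{i,j}+a_{j,i})+(r_i-a_{i,i})+(r_j'-a_{j,j}).
\end{align*}
Thus $\mathcal G$ multiplies the identity matrix, a traceless diagonal matrix, $h^+$ and $h^-$ by
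$0$, $-n$, $-(2n-2)$ and $-2n$, respectively. This is \eqref{eigen}. By exchangeability the operator
$X\mapsto\E[X''|\pi]$ is self-adjoint, and the $\ell_k$ are distinct, so the $Y_k$ are orthogonal.
Hence $v=-\lambda^{-1}\E[Y(Y''-Y)]=\sum_k\ell_k\sigma_k^2$.

The last displayed expression also gives $(\mathcal Ga)_{i,i}$ if we add $2ne_i$ to it, where
\[
e_i=\frac{\mathrm{tr}(a)+na_{i,i}-r_i-r_i'}{2n},\qquad|e_i|\le2M.
\]
Sum along $\pi$. Terms depending only on the row or only on the column contribute a constant, and
$\E[Y''-Y]=0$. Therefore $\E[Y''-Y|\pi]=\lambda(-Y+W+W')$, where $W'$ is
$(2n)^{-1}\sum_i(a_{i,\pi(i)}+a_{\pi(i),i})$ minus its mean. Clearly $|W'|\le2M$.
\bbox

\begin{lemma}\label{remainderbounds}
With $\rho$ as in Lemma \ref{pair}, for all $x>0$,
\begin{equation}\label{Rbound}
\A_x(\rho)\le M\left(4\sqrt{\mu x}+\tfrac43x+2\right).
\end{equation}
Moreover, with $\Q(X)=p\sum_i\E(X^i-X)^2$,
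\begin{equation}\label{Qbound}
\Q(Y)\le5\sigma^2.
\end{equation}
\end{lemma}
\proof
Passing from $\pi$ to $\pi^i$ creates at most two fixed points and destroys none, so
$|W^i-W|\le4M$. By \eqref{palm}, for $s\ge0$,
\[
\E[We^{sW}]=p\sum_ie_i\E[e^{sW^i}-e^{sW}]\le2\mu M(e^{4Ms}-1)\E e^{sW}.
\]
Integrating, for $0<s<3/(4M)$,
\[
\log\E e^{sW}\le\frac\mu2(e^{4Ms}-1-4Ms)\le\frac{8\mu M^2s^2}{2(1-4Ms/3)}.
\]
Jensen's inequality gives $\E e^{s\rho}\le e^{2Ms}\E e^{sW}$. Now \eqref{Rbound} follows from the
third bound in \eqref{Abounds} with $1/s=4M/3+2M\sqrt{\mu/x}$.

For \eqref{Qbound}, first take $X=Y_0+Y_1=\sum_id_i\xi_i$. Let $|i|$ be the length of the cycle
containing $i$. Then $X^i-X$ equals $0$, $d_i+d_{\pi(i)}$ or $d_i$ according as $|i|=1$, $|i|=2$ or
$|i|\ge3$. By \eqref{palm},
\begin{equation}\label{varfix}
\Var(X)=p\,\E\Bigg[\sum_{|i|\ge3}d_i^2+\frac12\sum_{|i|=2}(d_i+d_{\pi(i)})^2\Bigg]\ge\frac12\Q(X).
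\end{equation}

Next take $Z=Y_2+Y_3=\sum_ih_{i,\pi(i)}$, and let $\|\cdot\|$ be the Frobenius norm. The vanishing row
and column sums give $\sum_{i\ne k,\,j\ne l}h_{i,j}h_{k,l}=\|h\|^2$. Also
$\sum_{i,j}h_{i,j}h_{j,i}=2\|h^+\|^2-\|h\|^2$. From the probabilities of one and of two arcs,
\[
\Var(Z)=\frac{\|h\|^2}{N}+\frac{\|h\|^2+(\theta-1)\sum_{i,j}h_{i,j}h_{j,i}}{N(N-1)}
=\frac{n\|h\|^2+2(\theta-1)\|h^+\|^2}{N(N-1)}.
\]
If $\pi(j)=i$ and $\pi(i)=k$, then $Z^i-Z=h_{j,k}-h_{j,i}-h_{i,k}$. This expression vanishes when
$j=i$ or $k=i$. Its square sums to $3n\|h\|^2$ over all triples $(i,j,k)$, since the cross terms
vanish, and to $4\|h^+\|^2$ over the triples with $j=k$. Hence
\[
\Q(Z)=p\,\frac{3n\|h\|^2+4(\theta-1)\|h^+\|^2}{N(N-1)}.
\]
If $\theta\ge1$, this is at most $3\Var(Z)$ because $p\le1$. If $\theta<1$, then $p\le1/n$, and
$\Q(Z)\le\frac{3np}{n-2}\Var(Z)\le3\Var(Z)$. Since $\Q^{1/2}$ is a seminorm and
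$\Var(X)+\Var(Z)=\sigma^2$,
\[
\Q(Y)^{1/2}\le\sqrt{2\Var(X)}+\sqrt{3\Var(Z)}\le\sqrt5\,\sigma.
\]
\bbox

\bigskip

\noindent{\bf Proof of Theorem \ref{appthm}}:
The statements for $-Y$ follow by changing the sign of the array.

(a) Use the pair of Lemma \ref{pair}. If $v=0$, then $Y''=Y$ and $Y=\rho$, so \eqref{Rbound} and
\eqref{quantile} give the claim. Otherwise choose $(B,F)$ with $|B|=2$, independently of $\pi$, with
probability proportional to $P(F_B(\pi)=F)$ times the square of the increment of $Y$ determined by
$(B,F)$. By Lemma \ref{surgery}, $(Y(\pi^F),Y(g_B\pi^F))$ has the law of $(Y^\dagger,Y^\ddagger)$ in
Lemma \ref{Wdagger}, and the resulting $Y^*$ satisfies $|Y^*-Y|\le20M$. Apply Theorem \ref{main1}(a)
with $v\le\sigma^2$, $c_x\le20M$ and \eqref{Rbound}, noting that $\frac{40}{3}+\frac43<15$.

(b) Let $m(s)=\E e^{sY}$ for $s\ge0$. Let $B$ be a uniform set of size $k\in\{1,2\}$, independent of
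$\pi$, and let $\Gamma$ be a function of $(B,F_B(\pi))$. Put $\widetilde Y=Y(g_B\pi)$ and
$T=\Gamma\cdot(\widetilde Y-Y)$, which is again a function of $(B,F_B(\pi))$. By Lemma \ref{surgery},
for $u\in[0,1]$ the conditional expectation of $e^{s(Y+u(\widetilde Y-Y))}$ given $(B,F_B(\pi))$ lies
between $e^{-10kMs}m(s)$ and $e^{10kMs}m(s)$. Separating the positive and negative parts of $T$, we
get
\begin{align}
\E[\Gamma(e^{s\widetilde Y}-e^{sY})]&=s\int_0^1\E\big[Te^{s(Y+u(\widetilde Y-Y))}\big]\,du\nonumber\\
&\le s\,m(s)\big(\E T\cosh(10kMs)+\E|T|\sinh(10kMs)\big).\label{signed}
\end{align}
We apply this to each term of $m'(s)=\E[(Y-Y_0)e^{sY}]+\E[Y_0e^{sY}]$.

For the first term, following the idea of \cite{Cha07}, we use an antisymmetric function. Let
$G=\sum_{j=1}^3Y_j/\ell_j$. By \eqref{eigen} and exchangeability, for every $f$,
\[
\E[(Y-Y_0)f(Y)]=\frac1{2\lambda}\E[(G''-G)(f(Y'')-f(Y))].
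\]
So \eqref{signed} applies with $k=2$ and $T_2=(G''-G)(Y''-Y)/(2\lambda)$. Taking $f(y)=y$ gives
$\E T_2=\sigma^2-\sigma_0^2$. By the Cauchy--Schwarz inequality, and since $1/\ell+2\ell\le3$ on
$[\frac12,1]$,
\[
\E|T_2|\le\Bigg(\sum_{j=1}^3\frac{\sigma_j^2}{\ell_j}\Bigg)^{1/2}
\Bigg(\sum_{j=1}^3\ell_j\sigma_j^2\Bigg)^{1/2}
\le\frac1{2\sqrt2}\sum_{j=1}^3\Big(\frac1{\ell_j}+2\ell_j\Big)\sigma_j^2
\le\frac{3(\sigma^2-\sigma_0^2)}{2\sqrt2}.
\]

For the second term, let $\iota$ be an independent uniform index. By \eqref{palm},
$\E[Y_0f(Y)]=\bar d\mu\,\E[f(Y^\iota)-f(Y)]$. So \eqref{signed} applies with $k=1$ and
$T_1=\bar d\mu(Y^\iota-Y)$, and $\E T_1=\sigma_0^2$. The identity in \eqref{varfix}, with every $d_i$
replaced by $\bar d$, shows that $\sigma_0^2\ge\bar d^{\,2}p\sum_iP(\pi(i)\ne i)$. Since $Y^i=Y$ when
$\pi(i)=i$, the Cauchy--Schwarz inequality and \eqref{Qbound} give
\[
\E|T_1|=|\bar d|\,p\sum_i\E|Y^i-Y|\le\sigma_0\Q(Y)^{1/2}\le\sqrt5\,\sigma_0\sigma.
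\]

Put $y=20Ms$ and $z=\sigma_0/\sigma$. Using $\cosh(y/2)\le\cosh y$ and
$\sinh(y/2)\le\frac12\sinh y$, we obtain
\[
\frac{m'(s)}{m(s)}\le\sigma^2s\left(\cosh y+
\Big(\frac{3(1-z^2)}{2\sqrt2}+\frac{\sqrt5}{2}z\Big)\sinh y\right).
\]
The coefficient of $\sinh y$ is at most $\frac{3}{2\sqrt2}+\frac{5\sqrt2}{24}<\frac32$. Comparing
power series, $\cosh y+\frac32\sinh y\le e^{3y/2}$. Hence $m'(s)\le\sigma^2se^{30Ms}m(s)$, and so
$\log m(s)\le\Psi_{\sigma^2,30M}(s)$. Markov's inequality and Lemma \ref{elem} below give
\eqref{appbound}.
\bbox

\section{Sharpness}\label{sharp}

In this section we prove Theorem \ref{main2}. For $t,x\ge0$, let $S(t,x)$ be the unique $s\ge0$ with
$vse^{c(x)s}=(t-b(x))_+$. Then $S$ is continuous, nonincreasing in $x$, and satisfies
$0\le S(t,x)\le t/v$. Equation \eqref{ode} reads $I'(t)=S(t,I(t))$, so it has a global $C^1$ solution
by Peano's theorem. By monotonicity in $x$, the squared difference of two solutions is nonincreasing,
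so the solution is unique.

\subsection{The upper bound}

Suppose that part (a) fails at some point $T>0$. By Helly's selection theorem we may pass to a
subsequence along which $-n^{-1}\log P(Y_n\ge nt)$ converges, for every $t\in[0,T]$, to a
nondecreasing function $J(t)\ge0$ with $J(T)<I(T)$. We claim that
\begin{equation}\label{step}
J(t_1)-J(t_0)\ge(t_1-t_0)\,S(t_0,J(t_1))\qquad\text{for }0\le t_0<t_1\le T.
\end{equation}

Fix $s>(J(t_1)-J(t_0))/(t_1-t_0)$, $x>J(t_1)$ and $\gamma>c(x)$. Take $n$ large and drop it from the
subscripts of $Y$, $Y^*$ and $\rho$. Put
\[
p_i=P(Y\ge nt_i),\quad y_0=nt_0+\gamma,\quad K=e^{s(nt_1-y_0)},\quad
f(y)=\min\{e^{s(y-y_0)_+},K\}-1.
\]
Then $F=\E f(Y)\ge(K-1)p_1$. The choices of $s$ and $x$ give $p_0=o(F)$ and $Ke^{-nx}=o(F)$. They also
give $f(Y)/F\le1/p_1\le e^{nx}$, so that $f(Y)/F\in\D_{nx}$ and
\[
\E[\rho f(Y)]\le n(b(x)+o(1))F.
\]

By admissibility and \eqref{quantile}, $P(Y^*-Y>\gamma)\le e^{-nx}$. On the complementary event,
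$f'(Y^*)$ vanishes unless $Y\ge nt_0$, and it is at most $se^{\gamma s}(f(Y)+1)$. Therefore
\[
0\le\E f'(Y^*)\le se^{\gamma s}(F+p_0)+sKe^{-nx}=(se^{\gamma s}+o(1))F.
\]
Finally, $\E[Yf(Y)]\ge nt_0F$. Insert these three estimates in \eqref{azb}, divide by $nF$ and let
$n\to\infty$. This yields $t_0\le vse^{\gamma s}+b(x)$. Letting $\gamma\downarrow c(x)$ and then
$x\downarrow J(t_1)$ gives $s\ge S(t_0,J(t_1))$, which proves \eqref{step}.

Let $t_*=\sup\{t\in[0,T]:J(t)\ge I(t)\}$. Since $J$ is nondecreasing and $I$ is continuous,
$J(t_*)\ge I(t_*)$, and so $t_*<T$. For $t_*\le t_0<t_1\le T$ we have $J(t_1)<I(t_1)$, so
\eqref{step} gives
\[
J(t_1)-J(t_0)\ge(t_1-t_0)\,S(t_0,I(t_1)).
\]
Summing over partitions of $[t_*,T]$ with mesh tending to zero, we get
$J(T)-J(t_*)\ge I(T)-I(t_*)$. This contradicts $J(T)<I(T)$.
\bbox

\subsection{Stein pairs approaching the bound}

Fix $T>t$ and $0<\eta\le\min(1/v,\varepsilon/t)$. Extend $I$ by zero to the negative axis. The
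extension is $C^1$, because $I'(0)=0$. Let
\[
V(u)=I(u)+\eta\log\cosh u,\qquad u\le T.
\]
Then $V'$ is bounded and uniformly continuous. We first choose a $C^1$ function $\gamma$ with bounded
derivative such that, for all $u\le T$,
\begin{equation}\label{gamma}
0\le\gamma(u)\le c(I(u))\quad\text{and}\quad u-vV'(u)e^{\gamma(u)V'(u)}\le b(I(u)).
\end{equation}
Since $I'(u)\le u/v$ on $[0,T]$, there is $\eta'>0$ with $V'\ge(1+\eta')I'$ on that interval.
Mollifying $(c\circ I-\varepsilon')_+$ for small $\varepsilon'>0$ gives $\gamma$ with
$0\le\gamma\le c\circ I$ and $(c\circ I-\gamma)I'\le\log(1+\eta')$. The second condition in
\eqref{gamma} then follows from \eqref{ode} when $u\ge0$. When $u<0$, it holds because
$vV'(u)e^{\gamma(u)V'(u)}\ge v\eta\tanh u\ge u$.

Let $X$ have density $\varphi(y)$ proportional to $e^{-nV(y/n)}$ on $(-\infty,nT]$, and put
$Y_n=X-\E X$. The function $V$ vanishes only at zero, increases on $[0,T]$ and grows linearly at
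$-\infty$. So Laplace's method gives
\begin{equation}\label{laplace}
\E X=o(n)\quad\text{and}\quad n^{-1}\log P(X\ge nu)\to-V(u)\quad\text{for }0<u<T.
\end{equation}
In particular, $n^{-1}\log P(Y_n\ge nt)\to-V(t)\ge-I(t)-\varepsilon$. It remains to construct the pair
and the coupling for large $n$, and to verify admissibility.

The map $\beta(y)=y-\gamma(y/n)$ is increasing, with $\beta'=1+O(1/n)$. Define the probability density
\[
w(y)=\frac{\beta'(y)\varphi(\beta(y))}{P(X\le\beta(nT))}\quad\text{for }y\le nT,
\qquad w(y)=0\quad\text{for }y>nT.
\]
The denominator tends to one. Let $\delta=n^{-1/2}$. Uniformly in $u=y/n\le T$,
\begin{equation}\label{ratios}
\frac{w(y)}{\varphi(y)}=e^{\gamma(u)V'(u)}+o(1),\qquad
\frac{w(y+\delta)}{w(y)}\le1-\delta V'(u)+o(\delta).
\end{equation}
Both relations follow from the uniform continuity of $V'$ and from $1/n=o(\delta)$. The second is
trivial when $y+\delta>nT$.

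Given $X$, let $X''=X-\delta$ with probability $\kappa w(X)/\varphi(X)$, let $X''=X+\delta$ with
probability $\kappa w(X+\delta)/\varphi(X)$, and let $X''=X$ otherwise. By \eqref{ratios} this is well
defined for a small constant $\kappa>0$. The transitions $z\to z-\delta$ and $z-\delta\to z$ both have
density $\kappa w(z)$. Hence $(X,X'')$ is exchangeable and $\E(X''-X)^2=2\kappa\delta^2$. After
centering, it is an approximate Stein pair with $\lambda=\kappa\delta^2/(nv)$ and $v_n=nv$. By
\eqref{gamma}, \eqref{laplace} and \eqref{ratios}, its remainder satisfies
\begin{equation}\label{rhon}
\rho_n=X-\E X+\frac{nv}{\delta}\,\frac{w(X+\delta)-w(X)}{\varphi(X)}\le n\big(b(I(X/n))+o(1)\big).
\end{equation}

Lemma \ref{Wdagger} produces the law of $Y_n^*=Z-\delta U-\E X$, where $Z$ has density $w$ and $U$ is
an independent uniform variable. Now $\beta(Z)$ is distributed as $X$ conditioned on
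$X\le\beta(nT)$, so we may couple the two with $\beta(Z)\le X$. Then $Z-X\le\gamma(Z/n)$, and in
particular $Z/n\le X/n+O(1/n)$. Hence
\begin{equation}\label{deltan}
(Y_n^*-Y_n)_+\le\gamma(Z/n)\le c(I(Z/n))\le c(I(X/n))+o(1).
\end{equation}

The $o(1)$ terms in \eqref{rhon} and \eqref{deltan} are deterministic, and $b(I(X/n))$ and
$c(I(X/n))$ are bounded uniformly in $n$. For $x>0$, the set $\{u\le T:I(u)>x\}$ is either empty or
an interval $(u_x,T]$ with $u_x>0$ and $V(u_x)>x$. So $P(I(X/n)>x)=o(e^{-nx})$ by \eqref{laplace}. The
first bound in \eqref{Abounds} now gives $\A_{nx}(\rho_n)\le n(b(x)+o(1))$ and
$\A_{nx}((Y_n^*-Y_n)_+)\le c(x)+o(1)$. The sequence is therefore admissible, which proves part (b).
\bbox

\section{Proof of the main result}\label{proofs}

We first record the elementary estimates that give the closed form bounds.

\begin{lemma}\label{elem}
For $v,x,t>0$ and $c\ge0$,
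\[
q_{v,c}(x)\le\sqrt{2vx}+\frac23cx\quad\text{and}\quad
\Psi^*_{v,c}(t)\ge\frac{t^2}{2(v+\frac23ct)}.
\]
\end{lemma}
\proof
Put $\kappa=2c/3$. The numbers $2/(k!(k+2))$, $k\ge0$, start at one, and their successive ratios are
at most $2/3$. Hence, for $s\ge0$ with $\kappa s<1$,
\[
\Psi_{v,c}(s)=\frac{vs^2}{2}\sum_{k\ge0}\frac{2(cs)^k}{k!(k+2)}\le\frac{vs^2}{2(1-\kappa s)}.
\]
Take $1/s=\kappa+\sqrt{v/(2x)}$ for the first claim, and $s=t/(v+\kappa t)$ for the second.
\bbox

\bigskip

\noindent{\bf Proof of Theorem \ref{main1}}:
(a) Fix $x>0$, let $\Delta=(Y^*-Y)_+$, and assume $c_x<\infty$. For $s>0$, the map
$a\mapsto\E\min\{e^{sY-a},e^x\}$ is continuous, with limits $e^x>1$ at $-\infty$ and $0$ at $+\infty$.
So there is $a=a(s)$ for which
\[
f_s(y)=\min\{e^{sy-a},e^x\}
\]
satisfies $\E f_s(Y)=1$. Then $D_s=f_s(Y)$ belongs to $\D_x$.

We first show that
\begin{equation}\label{key}
\E[YD_s]\le vse^{c_xs}+b_x.
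\end{equation}
The function $f_s$ is bounded, Lipschitz and nondecreasing. It satisfies $f_s'\le sf_s$, with either
one-sided derivative at the kink. Hence
\[
\E f_s'(Y^*)\le sz,\qquad\text{where }z=\E f_s(Y+\Delta).
\]
Since $z\ge\E f_s(Y)=1$ and $f_s\le e^x$, the variable $\widetilde D=f_s(Y+\Delta)/z$ also belongs to
$\D_x$. Using $f_s(Y)\ge e^{-s\Delta}f_s(Y+\Delta)$ and then Jensen's inequality, we get
\[
1=\E f_s(Y)\ge z\,\E[\widetilde De^{-s\Delta}]\ge z\,e^{-s\E[\widetilde D\Delta]}\ge z\,e^{-sc_x}.
\]
Thus $\E f_s'(Y^*)\le se^{c_xs}$. Also $\E[\rho D_s]\le b_x$, by the definition of $b_x$. Now
\eqref{key} follows from \eqref{azb}.

Next, for $s\ge0$ and $D\in\D_x$, let
\[
\Phi_s(D)=s\E[YD]-\E[D\log D],\qquad L(s)=\sup_{D\in\D_x}\Phi_s(D).
\]
We have $0\le\E[D\log D]\le x$ on $\D_x$, and $1\in\D_x$. So $L$ is finite and $L(0)=0$.

For $s>0$ the supremum is attained at $D_s$. Indeed, $\log D_s=\min\{sY-a,x\}$ is integrable. By the
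convexity of $u\log u$, and since $\E(D-D_s)=0$, every $D\in\D_x$ satisfies
\[
\Phi_s(D)-\Phi_s(D_s)\le\E[(sY-a-\log D_s)(D-D_s)]=\E[(sY-a-x)_+(D-D_s)].
\]
The right side is nonpositive, because $D_s=e^x\ge D$ wherever $sY-a>x$.

Consequently, for $0\le s'<s$, \eqref{key} gives
\[
L(s)-L(s')\le\Phi_s(D_s)-\Phi_{s'}(D_s)=(s-s')\E[YD_s]\le(s-s')(vse^{c_xs}+b_x).
\]
Summing over partitions of $[0,s]$ with mesh tending to zero yields
$L(s)\le\Psi_{v,c_x}(s)+b_xs$. Therefore, for every $D\in\D_x$ and every $s>0$,
\[
s\E[YD]\le\E[D\log D]+L(s)\le x+\Psi_{v,c_x}(s)+b_xs.
\]
Divide by $s$, take the supremum over $D$ and then the infimum over $s$. This proves the first
inequality in \eqref{mainbound1}. The second is Lemma \ref{elem}, and the probability statement
follows from \eqref{quantile}.

(b) The case $t=b$ is trivial, so let $t>b$. The assumptions give $b_x\le b$ and $c_x\le c$ for all
$x$. If $0<x<\Psi^*_{v,c}(t-b)$, then $x+\Psi_{v,c}(s)<s(t-b)$ for some $s>0$. By part (a),
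$\A_x(Y)\le q_{v,c}(x)+b<t$, and so $P(Y\ge t)<e^{-x}$ by \eqref{quantile}. Let
$x\uparrow\Psi^*_{v,c}(t-b)$ and apply Lemma \ref{elem} to obtain \eqref{mainbound2}.

Finally, applying \eqref{azb} to $y\mapsto-f(-y)$ shows that $(-Y,-Y^*)$ is an approximate zero bias
coupling with remainder $-\rho$ and the same $v$. This gives the claim for the left tail.
\bbox

\begin{thebibliography}{99}

\bibitem[Arratia et al.(2003)]{ABT03}
Arratia, R., Barbour, A. D. and Tavar\'e, S. (2003). \textit{Logarithmic Combinatorial Structures: A
Probabilistic Approach}. European Mathematical Society.

\bibitem[Arratia and Baxendale(2015)]{AB15}
Arratia, R. and Baxendale, P. (2015). Bounded size bias coupling: a Gamma function bound, and
universal Dickman-function behavior. \textit{Probab. Theory Related Fields} 162, 411--429.

\bibitem[Austern and Mackey(2022)]{AM22}
Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation.
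arXiv:2208.09922.

\bibitem[Barbour et al.(2018)]{BRW18}
Barbour, A. D., Ross, N. and Wen, Y. (2018). Central moment inequalities using Stein's method.
arXiv:1802.10225.

\bibitem[Chatterjee(2007)]{Cha07}
Chatterjee, S. (2007). Stein's method for concentration inequalities. \textit{Probab. Theory Related
Fields} 138, 305--321.

\bibitem[Chen et al.(2013)]{CFS13}
Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations.
\textit{Ann. Probab.} 41, 262--293.

\bibitem[Cook et al.(2018)]{CGJ18}
Cook, N., Goldstein, L. and Johnson, T. (2018). Size biased couplings and the spectral gap for random
regular graphs. \textit{Ann. Probab.} 46, 72--125.

\bibitem[Dedecker et al.(2026)]{DMR26}
Dedecker, J., Merlev\`ede, F. and Rio, E. (2026). Normal approximation for partial sums: general
convex costs. arXiv:2603.01909.

\bibitem[Ghosh and Goldstein(2011)]{GG11}
Ghosh, S. and Goldstein, L. (2011). Concentration of measures via size-biased couplings.
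\textit{Probab. Theory Related Fields} 149, 271--278.

\bibitem[Goldstein(2005)]{Gol05}
Goldstein, L. (2005). Berry--Esseen bounds for combinatorial central limit theorems and pattern
occurrences, using zero and size biasing. \textit{J. Appl. Probab.} 42, 661--683.

\bibitem[Goldstein and I\c{s}lak(2014)]{GI14}
Goldstein, L. and I\c{s}lak, \"U. (2014). Concentration inequalities via zero bias couplings.
\textit{Statist. Probab. Lett.} 86, 17--23.

\bibitem[Goldstein and Reinert(1997)]{GR97}
Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with
application to simple random sampling. \textit{Ann. Appl. Probab.} 7, 935--952.

\bibitem[Hoeffding(1951)]{Hoe51}
Hoeffding, W. (1951). A combinatorial central limit theorem. \textit{Ann. Math. Statist.} 22,
558--566.

\bibitem[Pinelis(2014)]{Pin14}
Pinelis, I. (2014). An optimal three-way stable and monotonic spectrum of bounds on quantiles: a
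spectrum of coherent measures of financial risk and economic inequality. \textit{Risks} 2, 349--392.

\bibitem[Rockafellar and Uryasev(2000)]{RU00}
Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk.
\textit{J. Risk} 2, 21--41.

\bibitem[Samson(2017)]{Sam17}
Samson, P.-M. (2017). Transport-entropy inequalities on locally acting groups of permutations.
\textit{Electron. J. Probab.} 22. arXiv:1609.07315.

\bibitem[Stein(1972)]{Stein72}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of
dependent random variables. \textit{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 583--602.

\bibitem[Wiroonsri(2017)]{Wir17}
Wiroonsri, N. (2017). Stein's method using approximate zero bias couplings with applications to
combinatorial central limit theorems under the Ewens distribution. \textit{ALEA Lat. Am. J. Probab.
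Math. Stat.} 14, 917--946.

\bibitem[Wiroonsri(2022)]{Wir22}
Wiroonsri, N. (2022). Concentration inequalities using approximate zero bias couplings with
applications to Hoeffding's statistic under the Ewens distribution. arXiv:2206.00199.

\end{thebibliography}

\end{document}
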